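# Asymptotically Tight Bounds for Cost-Balanced Clustering with Nearest-Center Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost-balanced $k$-means and $k$-median problems ask for a $k$-clustering of points in $\mathbb R^d$ whose most expensive cluster is as cheap as possible. Deshpande, Louis, Patel and Singh gave an approximation scheme for fixed $k$, and an $O(1/\varepsilon)$-approximation with $(1+\varepsilon)k$ clusters. Their objective lets any center serve any point, whereas quantization, one of their motivations, sends each point to a nearest center. We determine how much of these results survives when both the algorithm and the optimum must use nearest centers. The dimension is part of the input, and ties may be broken freely.

The approximation scheme does not survive: for every fixed $k\ge2$, it is NP-hard to achieve any fixed ratio below $(k+1)/2$. We match this asymptotically by a randomized $(1/2+o(1))k$-approximation that runs in polynomial time for fixed $k$. The bi-criteria guarantee survives, and its dependence on $\varepsilon$ is optimal. With $(1+\varepsilon)k$ clusters and any sufficiently large fixed $k$, every fixed ratio below $1/\varepsilon$ is NP-hard, and a randomized algorithm achieves every fixed ratio above $1+1/\varepsilon$.

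## 1 Introduction

A vector quantizer stores $k$ centers and replaces each data point by a nearest one. The $k$-means objective measures the total distortion of a quantizer, but most of this distortion may fall on one cluster. Deshpande et al. [DLPS] therefore study the largest cost of a cluster. For a partition $O_1,\dots,O_k$ of a multiset $X$ of $n$ points in $\mathbb R^d$, with centers $c_1,\dots,c_k\in\mathbb R^d$, we call

$$\max_{i\in[k]}\ \sum_{x\in O_i}\|x-c_i\|^p$$

the *cost* of the clustering. The case $p=2$ is cost-balanced $k$-means, and $p=1$ is cost-balanced $k$-median.

Two kinds of guarantee are proved in [DLPS]. The first is a $(1+\varepsilon)$-approximation for $p\in\{1,2\}$ in time $O(2^{\mathsf{poly}(k/\varepsilon)}nd)$. It assigns points to centers by a scheduling algorithm, so its output need not be a quantizer. The second uses $(1+\varepsilon)k$ clusters and loses a factor $O(1/\varepsilon)$, or $O(1/\varepsilon^{1/p})$ after taking $p$-th roots. We ask whether the first can be strengthened to give nearest-center clusterings, and whether the second can be improved for such clusterings.

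**Definition 1.1.** A clustering is *nearest-center* if $\|x-c_i\|\le\|x-c_j\|$ for all $i,j$ and all $x\in O_i$. Centers may coincide, clusters may be empty, and ties are broken separately for each element of $X$. We write $\mathsf{OPT}$ for the least cost of a nearest-center $k$-clustering.

All our ratios are relative to $\mathsf{OPT}$. Thus a good solution of the required form always exists, and the difficulty is in finding it.

### 1.1 Our Results

Our first lower bound shows that the factor $1/\varepsilon$ is necessary.

**Theorem 1.2.** *Fix an integer $p\ge1$ and reals $\varepsilon\in(0,1)$, $\delta>0$. For every sufficiently large fixed $k$, it is NP-hard to find a nearest-center clustering with at most $(1+\varepsilon)k$ clusters and cost at most $(1/\varepsilon-\delta)\mathsf{OPT}$.*

The second applies to every $k$. With $t=0$, it rules out an approximation scheme even for two clusters, unless $\mathsf P=\mathsf{NP}$.

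**Theorem 1.3.** *Fix integers $p\ge1$, $k\ge2$, $t\ge0$ and a real $\delta>0$. It is NP-hard to find a nearest-center $(k+t)$-clustering of cost at most $\left(\frac{k+1}{2(t+1)}-\delta\right)\mathsf{OPT}$.*

An optimal ordinary $k$-means or $k$-median clustering has ratio at most $k$. We show that the correct leading constant is the $1/2$ of Theorem 1.3.

**Theorem 1.4.** *Let $p\in\{1,2\}$ and $\delta>0$. For all sufficiently large $k$, a randomized algorithm finds, with constant probability, a nearest-center $k$-clustering of cost at most $(1/2+\delta)k\cdot\mathsf{OPT}$. Its running time is a function of $k$ and $\delta$ times a polynomial in the input size.*

This algorithm is stated with exact real arithmetic and Gaussian samples. Its semidefinite program needs only an approximate solution. The remaining upper bounds are small adaptations of the splitting procedure of [DLPS], included for comparison.

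**Proposition 1.5.** *Let $0\le t\le k$. One can find a nearest-center $(k+t)$-clustering of cost at most*

1. *$\frac{2\alpha k}{t+1}\mathsf{OPT}$ in polynomial time, given $k$ centers that $\alpha$-approximate the least total cost;*
2. *$(1+\delta)\left(\frac{k}{t+1}+1\right)\mathsf{OPT}$ with constant probability in time $O(2^{\mathsf{poly}(k/\delta)}nd)$, for $p\in\{1,2\}$ and any $\delta>0$.*

For $p\in\{1,2\}$ and large fixed $k$, these results give the following ratios.

| Number of clusters | NP-hard | Achievable |
|---|---|---|
| $k$ | $(k+1)/2-\delta$ | $(1/2+o(1))k$ |
| $(1+\varepsilon)k$ | $1/\varepsilon-\delta$ | $1/\varepsilon+1+\delta$ |

**Remark 1.6.** The lower bounds use dimension polynomial in the input size, and they hold under every rule for breaking ties. The upper bounds use the freedom to break ties. We claim no lower bound for unrestricted assignment.

**Organization.** Section 2 proves Theorems 1.2 and 1.3, with one lemma deferred to Appendix A. Section 3 proves Theorem 1.4, and Section 4 proves Proposition 1.5.

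### 1.2 Related Work

**Unrestricted Assignment.** For $p=1$, the metric problem is known as min-max star cover or minimum-load $k$-facility location. Bi-criteria algorithms appear in [EGK+03, AHL06, GG19]; Arkin et al. [AHL06] already split the clusters of a $k$-median solution. Ahmadian et al. [ABF+18] prove APX-hardness in the plane when $k$ is part of the input. Bandyapadhyay et al. [BFG+21] give fixed-parameter approximations, including a Euclidean approximation scheme.

The closest earlier result to Theorem 1.2 is due to Gamlath and Grinberg [GG19]. They show an $\Omega(1/\varepsilon)$ gap for the standard linear program when $(1+\varepsilon)k$ centers are allowed. Their bound concerns one relaxation of the unrestricted problem. Ours concerns all efficient algorithms for the nearest-center problem.

**Nearest-Center Assignment.** Zhu and Po [ZP98] proposed minimizing the largest distortion of a quantizer's cell, motivated by the equal-distortion principle of Gersho [Ger79]. They gave a competitive-learning heuristic. We know of no earlier inapproximability factor for this objective that grows with $k$ or $1/\varepsilon$.

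**Hardness of Linear Inequalities.** It is NP-hard to satisfy noticeably more than half of a nearly satisfiable system of linear inequalities [FGKP09, GR09]. We need a version with bounds on norms and second moments. We derive it by the Smooth Label Cover method of Guruswami et al. [GRSW12], following Briët, Regev and Saket [BRS15].

### 1.3 Proof Overview

To prove the lower bounds, we place $k$ points of large multiplicity, each of which needs a center nearby. Most of these centers, the *anchors*, can hardly move. The others, the *attractors*, can move within a ball. Almost all the cost comes from distant points, which a good solution spreads evenly over the centers. A point intended for an anchor reaches it only if the attractors' displacements satisfy certain linear inequalities. The distant points are nearly orthogonal, so extra centers can share their cost but can hardly reduce it.

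With one attractor, it is hard to keep noticeably more than half of the anchors' points with the anchors. This gives Theorem 1.3. For Theorem 1.2, each point must pass several attractors, whose inequalities use separate blocks of coordinates. The attractors could coordinate by using one another's blocks. With many blocks, however, a vector of bounded norm is negligible in most of them. The attractors then act almost independently, and almost no point passes.

For Theorem 1.4, we start from approximations to the optimal centers. At most one cluster carries more than half the total cost. A semidefinite program yields a random perturbation after which this cluster carries at most about half. Another cluster may become expensive in the process. We therefore move continuously and stop when the first cluster carries about half, at which time no other can carry more.

**Notations:** We write $e_i$ for standard basis vectors, $\phi_c(Y)=\sum_{x\in Y}\|x-c\|^p$, and $\Delta(Y)=\min_c\phi_c(Y)$. To split a cluster *greedily* among copies of its center, we give each point in turn to the least loaded copy. Each copy then has cost at most the average plus the largest cost of a point.

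## 2 Lower Bounds

In the lemmas of this section, $1/\delta\ge4$ is an integer. We start from the following lemma, proved in Appendix A.

**Lemma 2.1.** *Fix an integer $q\ge4$ and a real $C\ge1$. Let $a$ be uniform in a given list $\mathcal A$ of rational vectors of polynomially bounded norm, with $\mathbb E\langle a,u\rangle^2\le4q\|u\|^2$ for all $u$. It is NP-hard to distinguish between the following cases.*

- *Yes: some $u$ with $\|u\|\le1$ has $\mathbb P[\langle a,u\rangle\ge1]\ge1-1/q$.*
- *No: every $u$ with $\|u\|\le C$ has $\mathbb P[\langle a,u\rangle\ge1/4]\le1/2+1/q$.*

**Definition 2.2.** An *$r$-system* is a list of $J$ items $(A_j,S_j)$, where $A_j\in\mathbb Q^D$ has polynomially bounded norm and $\emptyset\ne S_j\subseteq[r]$. Vectors $u_1,\dots,u_r$ *release* item $j$ if $\langle A_j,u_s\rangle\ge1/2$ for all $s\in S_j$.

- The system is *$\eta$-good* if there are $u_1,\dots,u_r$ of norm at most $1$ with two properties for each $s$. First, $\langle A_j,u_s\rangle=0$ whenever $s\notin S_j$. Second, at most $\eta J$ items have $s\in S_j$ and $\langle A_j,u_s\rangle<1$.
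- The system is *$(C,\beta)$-bad* if any vectors with $\frac1r\sum_s\|u_s\|\le C$ release at most $\beta J$ items.

**Lemma 2.3.** *It is NP-hard to distinguish $(\delta/k)$-good $r$-systems from $(k/(\delta r),\beta)$-bad ones in each of these settings:*

1. *$k\ge2$ is fixed, $r=1$ and $\beta=1/2+\delta$;*
2. *$k$ is fixed and sufficiently large in terms of $\delta$, $r=\lceil\delta k\rceil$ and $\beta=3\delta$.*

*Proof.* The first part is Lemma 2.1 with $q=C=k/\delta$.

For the second, choose $m\ge2$ with $(3/4)^m\le\delta$. Apply Lemma 2.1 with $q=m/\delta^2$ and $C=m/\delta^3$. These constants do not depend on $k$. Take $r$ orthogonal copies, or *blocks*, of the space containing $\mathcal A$. Create an item for every $m$-subset $S\subseteq[r]$ and every tuple $(a_s)_{s\in S}$ from $\mathcal A$. Its set is $S$, and its vector has $a_s$ in block $s$ for $s\in S$ and is zero elsewhere.

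In the Yes case, let $u_s$ equal $u$ in block $s$ and zero elsewhere. It fails on a fraction at most $m/(rq)\le\delta/k$ of the items, so the system is good.

In the No case, suppose that $\frac1r\sum_s\|u_s\|\le k/(\delta r)\le1/\delta^2$, and choose a uniform item. Call $s$ *short* if $\|u_s\|\le C$. At most a $\delta/m$ fraction of the indices are not short, so $S$ contains such an index with probability at most $\delta$.

Write $u_{s,s'}$ for block $s'$ of $u_s$. By the second-moment bound,
$$\mathbb P\left[\langle a,u_{s,s'}\rangle>\tfrac1{4m}\right]\le64qm^2\|u_{s,s'}\|^2.$$
Hence the probability that $\langle a_{s'},u_{s,s'}\rangle>1/(4m)$ for some distinct $s,s'\in S$ with $s$ short is at most
$$\frac{m(m-1)}{r(r-1)}\cdot r\cdot64qm^2C^2.$$
This is at most $\delta$ for large $k$.

If neither event occurs and the item is released, then every $s\in S$ is short and satisfies $\langle a_s,u_{s,s}\rangle\ge1/4$. Given $S$, the $a_s$ are independent, so this has probability at most $(3/4)^m\le\delta$. The total is at most $3\delta$. □

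We next turn a system into a point set.

**Lemma 2.4.** *Fix integers $p\ge1$, $1\le r<k$ and $t\ge0$, and fix $\delta$ and $\beta\le1$. From an $r$-system one can compute, in polynomial time, a multiset $X$ and a number $T>0$ such that:*

1. *if the system is $(\delta/k)$-good, then $\mathsf{OPT}\le(1+3\delta)^{p+1}T$;*
2. *if it is $(k/(\delta r),\beta)$-bad, then every nearest-center $(k+t)$-clustering has cost at least*
$$(1-\delta)^{p+1}\,\frac{k-\beta(k-r)}{r+t}\,T.$$

*Proof.* Let $B=\lceil1+\max_j\|A_j\|\rceil$, and set
$$C_0=k^2/\delta,\quad M=100kC_0,\quad \Lambda=100M^2,\quad G=B/\delta,\quad L=\Lambda G.$$
Repeating all items equally often preserves both hypotheses, so we may assume
$$\delta J\ge k(50GC_0)^2+9(k+t)/\delta^2.\tag{1}$$
Put $T=JL^p$. Call the indices in $[r]$ *attractors* and the other indices in $[k]$ *anchors*.

We work in $\mathbb R^D\times\mathbb R^k\times\mathbb R^{[J]\times[k]}$. The multiset $X$ contains two kinds of points.

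- The point $z_i=(0,Me_i,0)$ has multiplicity $\delta T$ if $i$ is an attractor, and $(50B)^pk^2T$ if $i$ is an anchor.
- For each $(j,l)\in[J]\times[k]$ there is one *distant point*
$$x_{j,l}=\Lambda\,(A_{j,l},\ y_{j,l}/M,\ Ge_{j,l}).$$
If $l$ is an anchor, then $A_{j,l}=A_j$ and $y_{j,l}=e_l+\frac74\sum_{s\in S_j}e_s$. If $l$ is an attractor, then $A_{j,l}=0$ and $y_{j,l}=e_l$.

All multiplicities are polynomially bounded integers. Since $\|y_{j,l}\|\le2k\le M$, we have $\|x_{j,l}\|\le(1+\delta)L$.

A center is nearest to $x_{j,l}$ exactly when it maximizes the *score*
$$\frac{\|x_{j,l}\|^2-\|x_{j,l}-c\|^2}{2\Lambda}=\frac{\langle x_{j,l},c\rangle}{\Lambda}-\frac{\|c\|^2}{2\Lambda}.$$
Suppose that $c=z_i+(-u,w,w')$ is within distance $C_0$ of $z_i$, and that $G|w'_{j,l}|\le1/50$. Then $\|c\|\le2M$, so $\|c\|^2/(2\Lambda)\le1/50$. Also $|\langle y_{j,l},w\rangle|/M\le1/50$. Therefore
$$\Big|\operatorname{score}(c)-\big(y_{j,l}(i)-\langle A_{j,l},u\rangle\big)\Big|\le0.06.\tag{2}$$

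**Good systems.** Use $c_l=z_l$ for anchors and $c_s=z_s+(-u_s,0,0)$ for attractors. The copies of $z_i$ go to $c_i$. By (2), if $l$ is an attractor then $x_{j,l}$ goes to $c_l$.

If $l$ is an anchor, then $c_l$ has score at least $0.94$. Every other center has score at most $0.81$, except possibly attractors $s\in S_j$ with $\langle A_j,u_s\rangle<1$.

Thus, however ties are broken, an anchor receives at most $J$ distant points and an attractor at most $J+k(\delta/k)J$. Each is at distance at most $(1+\delta)L+2M\le(1+2\delta)L$. The copies of $z_s$ add at most $\delta T$. Every cluster therefore costs at most
$$\delta T+(1+\delta)(1+2\delta)^pT\le(1+3\delta)^{p+1}T.$$

**Bad systems.** Consider a nearest-center $(k+t)$-clustering. We may assume its cost is at most $kT/(r+t)$, since otherwise we are done. Its total cost is then at most $k^2T$.

For each $i\in[k]$, choose a center $c_i$ nearest to $z_i$. The multiplicities force $\|c_i-z_i\|\le C_0$ for attractors and $\|c_i-z_i\|\le1/(50B)$ for anchors. In particular, these $k$ centers are distinct. Write $c_i=z_i+(-u_i,w_i,w_i')$.

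Let $Q$ consist of the $r+t$ centers other than $c_{r+1},\dots,c_k$. They have total cost at most $kT$ and serve all copies of $z_1,\dots,z_r$. Hence $\delta T\sum_{s\le r}\|u_s\|^p\le kT$, and by convexity
$$\frac1r\sum_{s\le r}\|u_s\|\le\Big(\frac{k}{\delta r}\Big)^{1/p}\le\frac k{\delta r}.$$
So $u_1,\dots,u_r$ release at most $\beta J$ items.

Call $x_{j,l}$ *exceptional* if the $(j,l)$ coordinate exceeds $1/(50G)$ in absolute value for one of $c_1,\dots,c_k$, or exceeds $\delta L$ for some center of norm at most $3L$. Summing squares of coordinates and using (1), at most $\delta J$ points are exceptional.

Every other distant point is at distance at least $(1-\delta)L$ from every center. For centers of norm at most $3L$, this follows from the $(j,l)$ coordinate. For the remaining centers, it follows from the triangle inequality.

Now apply (2) to a non-exceptional $x_{j,l}$.

- If $l$ is an attractor, then $c_l$ has score at least $0.94$, and every anchor has score at most $0.06$.
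- If $l$ is an anchor and $j$ is not released, then some attractor has score above $7/4-1/2-0.06=1.19$. Every anchor has score at most $1+1/50+0.06=1.08$.

In both cases the point is served by $Q$. So $Q$ serves at least
$$rJ+(1-\beta)(k-r)J-\delta J\ge(1-\delta)\big(k-\beta(k-r)\big)J$$
points, each costing at least $(1-\delta)^pL^p$. Averaging over $Q$ proves the claim. □

*Proof of Theorem 1.2.* Combine Lemma 2.3(2) and Lemma 2.4, with $t=\lfloor\varepsilon k\rfloor$ and accuracy $\delta'$. For large $k$ we have $r\le2\delta'k$. The ratio between the two cases is then at least
$$\Big(\frac{1-\delta'}{1+3\delta'}\Big)^{p+1}\frac{1-3\delta'}{\varepsilon+2\delta'},$$
which exceeds $1/\varepsilon-\delta$ for small $\delta'$. □

*Proof of Theorem 1.3.* Use Lemma 2.3(1) instead. The ratio is at least
$$\Big(\frac{1-\delta'}{1+3\delta'}\Big)^{p+1}\frac{k-(1/2+\delta')(k-1)}{t+1},$$
which tends to $(k+1)/(2(t+1))$ as $\delta'\to0$. □

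## 3 $(1/2+\delta)k$-Approximation with $k$ Clusters

Let $p\in\{1,2\}$ and $\delta\le1/10$, and let $k$ be large in terms of $\delta$. We prove the ratio $(1/2+O(\delta))k$, which suffices. Fix an optimal nearest-center clustering $O_1,\dots,O_k$ with centers $c_i^*$.

**Theorem 3.1** ([BJK18, Theorem 1])**.** *For $p\in\{1,2\}$ and $\xi>0$, a randomized algorithm computes $2^{\mathsf{poly}(k/\xi)}$ tuples of $k$ centers in time $O(2^{\mathsf{poly}(k/\xi)}nd)$. For any fixed partition $O_1,\dots,O_k$, with probability at least $1/2$ some tuple $Z=(z_1,\dots,z_k)$ satisfies $\sum_i\phi_{z_i}(O_i)\le(1+\xi)\sum_i\Delta(O_i)$.*

To allow for empty parts, run it also for all smaller $k$ and pad the tuples. Take $\xi=\delta/k$. Since $\phi_{z_i}(O_i)\ge\Delta(O_i)$ for each $i$, the successful tuple satisfies
$$\phi_{z_i}(O_i)\le(1+\delta)\mathsf{OPT}\quad\text{for all }i.\tag{3}$$

Give each point the *weight* $b(x)=\min_i\|x-z_i\|^p$. Put $\Phi=b(X)$ and $\mu=(1/2+3\delta)\Phi$.

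> **Algorithm 1: Nearest-Center Cost-Balanced Clustering**
>
> For each tuple $Z$ from Theorem 3.1:
>
> 1. Record a nearest-center clustering for $Z$. Number its most expensive cluster $1$.
> 2. For each $i$, delete $z_i$ and assign points to the nearest remaining centers. Duplicate the center of the most expensive cluster, split that cluster greedily, and record the result.
> 3. If cluster $1$ in Step 1 costs more than $\mu$, try every tuple $(\rho_1,\dots,\rho_k)$ of integer powers of two in $[3(\Phi/(2kn))^{1/p},\,6\Phi^{1/p}]$. Compute the centers of Lemma 3.4 and move from $Z$ toward them. Stop and record a clustering as described in the proof of Theorem 1.4. Discard any attempt that fails.
>
> Return the cheapest recorded clustering.

The main step is a rounding lemma. Suppose each point $x$ has vectors $a_{x,1},\dots,a_{x,k}\in\mathbb R^d$ and real thresholds $\theta_{x,2},\dots,\theta_{x,k}$. Say that $u_1,\dots,u_k$ *free* $x$ if
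$$\langle a_{x,i},u_i\rangle+\langle a_{x,1},u_1\rangle\ge\theta_{x,i}\quad\text{for some }i\ne1.$$

**Lemma 3.2.** *Fix $\kappa>0$, let $k$ be large in terms of $\delta$ and $\kappa$, and put $R=\kappa\sqrt k$. Suppose some vectors of norm at most $1$ free all but weight $\delta\Phi/4$. In randomized polynomial time, with probability at least $1/2$, we can find vectors of norm at most $R$ that free all but weight $\mu$ and satisfy $\|u_1\|\ge1$.*

*Proof.* Put $\theta_{x,1}=\min_{i\ne1}\theta_{x,i}$, and call $x$ *hard* if $\theta_{x,1}>0$. We use matrix variables $U_i\succeq0$ with $\operatorname{tr}U_i\le2$ and $(U_1)_{11}\ge1$. For each hard $x$ and each $i$ with $\|a_{x,i}\|\ge\theta_{x,i}/2$, we use variables $y_{x,i}\in\mathbb R$ and $w_{x,i}\in\mathbb R^d$. For other pairs these are zero. Maximize $\sum_{x,i}b(x)y_{x,i}$ subject to
$$\begin{pmatrix}U_i&w_{x,i}\\w_{x,i}^\top&y_{x,i}\end{pmatrix}\succeq0,\qquad \|w_{x,i}\|\le2y_{x,i},\qquad\langle a_{x,i},w_{x,i}\rangle\ge\frac{y_{x,i}\theta_{x,i}}2,\qquad\sum_iy_{x,i}\le1.$$
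The feasible set is bounded. It has the interior point $U_i=e_1e_1^\top+I/(2d)$, $y_{x,i}=1/(8dk)$, $w_{x,i}=\frac32y_{x,i}a_{x,i}/\|a_{x,i}\|$, with an inverse-polynomial ball around it. So we can find a feasible solution within $\delta\Phi/4$ of the optimum in polynomial time.

Let $u_i^*$ be the promised vectors. If they free a hard point $x$, then $\langle a_{x,i},u_i^*\rangle\ge\theta_{x,i}/2$ for some $i$, possibly $i=1$. Set $y_{x,i}=1$ and $w_{x,i}=u_i^*$ for one such $i$, and take $U_i=u_i^*u_i^{*\top}+e_1e_1^\top$. This is feasible. Hence the computed solution satisfies
$$\sum_{x\text{ hard}}b(x)\Big(1-\sum_iy_{x,i}\Big)\le\delta\Phi/2.$$
Discard the hard points with $\sum_iy_{x,i}<1/2$. Their weight is at most $\delta\Phi$.

Let $C=\delta R/3$, and draw independent $g_i\sim N(0,C^2U_i)$. Set $u_i=g_i$ if $\|g_i\|\le R$, and $u_i=0$ otherwise. By Markov's inequality, a centered Gaussian with covariance at most $C^2U_i$ has norm above $R/2$ with probability at most $\delta^2$. We claim that each remaining point $x$ is freed with probability at least $1/2-\delta$.

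**Case 1: $x$ is not hard.** Choose $i\ne1$ with $\theta_{x,i}\le0$. By the symmetry of $\langle a_{x,i},g_i\rangle+\langle a_{x,1},g_1\rangle$, the probability is at least $1/2-2\delta^2$.

**Case 2: some $y_{x,j}\ge k^{-1/2}$.** The constraints give
$$a_{x,j}^\top U_ja_{x,j}\ge\frac{\langle a_{x,j},w_{x,j}\rangle^2}{y_{x,j}}\ge\frac{\theta_{x,j}^2}{4\sqrt k}.$$
Take $i=j$ if $j\ne1$, and otherwise take $i\ne1$ with $\theta_{x,i}=\theta_{x,1}$. Then $\langle a_{x,i},g_i\rangle+\langle a_{x,1},g_1\rangle$ has variance at least $C^2\theta_{x,i}^2/(4\sqrt k)$. Since $C^2/\sqrt k\to\infty$, the probability is at least $1/2-o(1)-2\delta^2$.

**Case 3: $x$ is hard and all $y_{x,j}<k^{-1/2}$.** At least $\sqrt k/4-1$ indices $i\ne1$ have $y_{x,i}\ge1/(4k)$. For such an $i$, put $v=2w_{x,i}/y_{x,i}$. Then
$$\|v\|\le4,\qquad\langle a_{x,i},v\rangle\ge\theta_{x,i},\qquad C^2U_i\succeq\sigma^2vv^\top,\quad\text{where }\sigma=\delta\kappa/12.$$
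Thus $g_i$ has the distribution of $\lambda v+g'$, where $\lambda\sim N(0,\sigma^2)$ and $g'$ is an independent centered Gaussian with covariance at most $C^2U_i$. The event
$$\lambda\in[1,2],\qquad\langle a_{x,i},g'\rangle\ge0,\qquad\|g'\|\le R/2$$
has probability at least $(1/2-\delta^2)\,\mathbb P[\lambda\in[1,2]]$, a positive constant independent of $k$. On this event, $\|g_i\|\le8+R/2\le R$ and $\langle a_{x,i},u_i\rangle\ge\theta_{x,i}$.

By independence, some $i\ne1$ satisfies this last inequality with probability $1-o(1)$. Independently, $\langle a_{x,1},u_1\rangle\ge0$ with probability at least $1/2$. This proves the claim.

The expected weight that is not freed is at most $(1/2+2\delta)\Phi$. By Markov's inequality, this weight is at most $\mu$ with probability at least $\delta$. Since $(U_1)_{11}\ge1$, we have $\mathbb P[\|u_1\|<1]\le1/C+\delta^2\le\delta/2$. So $O(1/\delta)$ trials suffice. □

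We return to the geometry. If $\mathsf{OPT}=0$, Step 1 is optimal by (3). Otherwise, normalize $\mathsf{OPT}=1$ for the analysis. Then $1\le\Phi\le(1+\delta)k$, and $b(x)\le2$ for all $x$.

If all $O_i$ are nonempty, one guess in Step 3 satisfies $3\le\rho_i|O_i|^{1/p}\le6$ for every $i$. Minkowski's inequality and (3) give $|O_i|^{1/p}\|c_i^*-z_i\|\le3$, so
$$\|c_i^*-z_i\|\le\rho_i.\tag{4}$$

Put $K=\sqrt{\delta k}/8$. Call $Z$ *separated* if all $O_i$ are nonempty and $\|z_i-z_j\|>K\rho_i$ for all $i\ne j$. Call centers $c_1,\dots,c_k$ *admissible* if $\|c_i-z_i\|\le\delta K\rho_i$ for all $i$. The optimal centers are admissible by (4). Minkowski's inequality also gives
$$\phi_c(O_i)\le(2+6K)^p\le\delta k\quad\text{whenever }\|c-z_i\|\le K\rho_i.\tag{5}$$

**Lemma 3.3.** *Suppose $Z$ is separated. In a nearest-center clustering with admissible centers, each cluster $Y$ costs at most $(1+4\delta)^pb(Y)+\delta k$.*

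*Proof.* Let $z_l$ be a point of $Z$ nearest to $x$. If $\|x-z_l\|\ge K\rho_l/4$, then $x$ costs at most $\|x-c_l\|^p\le(1+4\delta)^pb(x)$.

Otherwise, for any admissible centers and any $j\ne l$,
$$\|x-c_l\|<(1/4+\delta)\|z_l-z_j\|<(3/4-\delta)\|z_l-z_j\|\le\|x-c_j\|.$$
So $x$ belongs to cluster $l$. Applying the same inequalities to the optimal centers shows that $x\in O_l$. By (5), such points contribute at most $\delta k$ to cluster $l$. □

The *open cell* of a center is the set of data points for which it is the unique nearest center. Its *closed cell* also includes ties.

**Lemma 3.4.** *Suppose $Z$ is separated and $\Phi>k/2$. With probability at least $1/2$, we can find admissible centers for which the open cell of $c_1$ has weight at most $\mu$.*

*Proof.* Put $a_{x,1}=-\rho_1(x-z_1)$. For $i\ne1$, put
$$a_{x,i}=\rho_i(x-z_i),\qquad\theta_{x,i}=\tfrac12\big(\|x-z_i\|^2-\|x-z_1\|^2-\rho_1^2\big).$$
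For any vectors $u_i$, the points $h_i=z_i+\rho_iu_i$ satisfy
$$\|x-h_i\|^2-\|x-h_1\|^2=2\big(\theta_{x,i}-\langle a_{x,i},u_i\rangle-\langle a_{x,1},u_1\rangle\big)+\rho_i^2\|u_i\|^2+\rho_1^2(1-\|u_1\|^2).\tag{6}$$

First take $h_i=c_i^*$, so that $\|u_i\|\le1$ by (4). For $x\in O_i$, the left side of (6) is at most zero. These vectors therefore free every point outside $O_1$, and $b(O_1)\le2\le\delta\Phi/4$.

We may thus apply Lemma 3.2 with $R=\delta K/2$. Let $u_i$ and $h_i$ now refer to its output. If $x$ is freed through index $i$, then (6) and $\|u_1\|\ge1$ give
$$\|x-h_i\|^2-\|x-h_1\|^2\le\rho_i^2\|u_i\|^2.$$
To remove the term on the right, set $c_1=h_1$ and, for $i\ne1$,
$$c_i=(1-\gamma_i)h_i+\gamma_ih_1,\qquad\gamma_i=\frac{\rho_i^2\|u_i\|^2}{\|h_i-h_1\|^2}.$$
Separation gives $\|h_i-h_1\|>(1-\delta)K\rho_i>\rho_i\|u_i\|$. Hence $\gamma_i<1$ and $\|c_i-h_i\|\le\rho_i\|u_i\|$, so the centers are admissible. Finally,
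$$\|x-c_i\|^2-\|x-c_1\|^2=(1-\gamma_i)\big(\|x-h_i\|^2-\|x-h_1\|^2-\rho_i^2\|u_i\|^2\big)\le0.$$
So no freed point is in the open cell of $c_1$. □

*Proof of Theorem 1.4.* Consider a tuple satisfying (3).

Suppose it is not separated. Then either some $O_i$ is empty, or by (5) some $O_i$ can be served by another $z_j$ at cost at most $\delta k$. After deleting $z_i$, the total cost is at most $(1+2\delta)k$, and each point costs at most $\delta k$. Every cluster except the most expensive costs at most half the total. Step 2 therefore gives cost at most $(1/2+2\delta)k$.

Now suppose $Z$ is separated. If $\Phi\le k/2$, or if cluster $1$ has weight at most $\mu$, then Step 1 suffices. Otherwise, move all centers linearly from $Z$ to the centers of Lemma 3.4, over times $\tau\in[0,1]$. They remain admissible.

Let $\tau^*$ be the first time at which the open cell of center $1$ has weight at most $\mu$. It exists because the set of such times is closed and contains $1$. At time $\tau^*$, the closed cell has weight above $\mu$. This holds by assumption if $\tau^*=0$, and by taking a limit from the left otherwise.

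Start cluster $1$ with the open cell, and add tied points until its weight is in $[\mu,\mu+2]$. Assign each remaining point to a nearest center other than center $1$. The other clusters have total weight at most $\Phi-\mu\le\mu$. By Lemma 3.3, the cost is at most
$$(1+4\delta)^p(\mu+2)+\delta k=(1/2+O(\delta))k.$$

**Run-Time Analysis:** There are $2^{\mathsf{poly}(k/\delta)}$ tuples. Each has $O(\log(kn))^k\le f(k)\,n$ guesses, for some function $f$. The time $\tau^*$ is either zero or a root of one of at most $n(k-1)$ nonzero polynomials of degree at most two. Each guess therefore takes polynomial time. The success probability is at least $1/4$. □

## 4 Bi-Criteria Approximation

*Proof of Proposition 1.5.* The first part follows Algorithm 3 of [DLPS], with a reassignment after each new center. The given centers have total cost $\Phi\le\alpha k\,\mathsf{OPT}$. Assume $\Phi>0$ and put $\lambda=2\Phi/(t+1)$.

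While some point costs more than $\lambda$, open a center at it and reassign all points to nearest centers. Each such step lowers the total cost by more than $\lambda$. Then pack each cluster into bins of capacity $\lambda$, starting a new bin whenever the next point does not fit. Give each bin a copy of the cluster's center.

Two consecutive bins together cost more than $\lambda$. So a cluster of cost $w>0$ needs fewer than $2w/\lambda$ extra copies. The two stages together add fewer than $2\Phi/\lambda=t+1$ centers, and the result is nearest-center with cost at most $\lambda$.

For the second part, process every tuple from Theorem 3.1 as follows and keep the best result. Form a nearest-center clustering, and let $\Phi$ be its total cost. Split each cluster of cost $w>0$ greedily among $\lceil w(t+1)/\Phi\rceil$ copies of its center. This adds fewer than $t+1$ centers.

For a tuple satisfying (3), we have $\Phi\le(1+\delta)k\,\mathsf{OPT}$, and each point costs at most $(1+\delta)\mathsf{OPT}$. Every copy then costs at most $\Phi/(t+1)+(1+\delta)\mathsf{OPT}$, as required. □

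## A Linear Inequalities in a Ball

A Label Cover instance consists of a regular graph $(V,E)$ and maps $\pi_{e,v}:[N]\to[N']$, one for each edge $e$ and endpoint $v$. A labeling $\ell$ satisfies $e=vw$ if $\pi_{e,v}(\ell(v))=\pi_{e,w}(\ell(w))$.

**Theorem A.1** ([GRSW12]; see [BRS15, Theorem 2.1])**.** *For all $\zeta,\gamma>0$, there are constants $N,N'$, and a constant $h$ depending only on $\zeta$, for which the following holds. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges, even when:*

1. *for each vertex $v$ and labels $i\ne i'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$;*
2. *every fiber $\pi_{e,v}^{-1}(j)$ has size at most $h$;*
3. *for every $\nu>0$, each set of $\nu|V|$ vertices spans at least $\nu^2|E|/2$ edges.*

*Proof of Lemma 2.1.* The subspace and the decoding below are those of [GRSW12, BRS15]. We combine them with a biased test. Choose the constants in this order:
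$$W^2=12qC^2,\quad\tau=\frac1{24q^2},\quad\zeta=\frac1{36q^2}\Big(\frac{\tau^2}{4W^2}\Big)^2,\quad P=\frac{16h^2W^2}{\tau^2},\quad\gamma=\frac1{36q^2P^2}.$$

Let $H$ be the subspace of vectors $f=(f_v)_{v\in V}\in(\mathbb R^N)^V$ satisfying
$$\sum_{i\in\pi_{e,v}^{-1}(j)}f_v(i)=\sum_{i\in\pi_{e,w}^{-1}(j)}f_w(i)\quad\text{for all }e=vw\text{ and }j\in[N'].\tag{7}$$
The orthogonal projection $\Pi$ onto $H$ is rational and computable in polynomial time. Put $s=\lceil\sqrt{|V|}\rceil$.

Choose $v\in V$ uniformly. Let $\xi\in\mathbb R^N$ have independent coordinates, each equal to $1$ with probability $1-1/q$ and to $1-q$ otherwise. They have mean zero and variance $q-1$. Define $a=s\,\Pi(e_v\otimes\xi)$. This is the uniform distribution on a list of length $|V|q^N$, and $\|a\|\le sq\sqrt N$.

For any $u$, put $f=s\Pi u\in H$. Then
$$\langle a,u\rangle=\langle f_v,\xi\rangle,\qquad\mathbb E_v\|f_v\|^2\le4\|u\|^2.$$
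This gives the second-moment bound.

**Yes case.** For a satisfying labeling $\ell$, the vector with $f_v=e_{\ell(v)}$ lies in $H$. Take $u=f/s$. Then $\|u\|\le1$, and $\langle a,u\rangle=1$ with probability $1-1/q$.

**No case.** Let $\|u\|\le C$. At most a $1/(3q)$ fraction of the vertices have $\|f_v\|>W$. We claim that the same bound holds for
$$V'=\{v:\|f_v\|\le W,\ \|f_v\|_\infty\ge\tau\}.$$

Otherwise $V'$ spans at least $|E|/(18q^2)$ edges. For $v\in V'$, the set $I_v=\{i:|f_v(i)|\ge\tau/(4h)\}$ has size at most $P$. By property 1 and regularity, at most $\gamma P^2|E|$ edges have an endpoint $v\in V'$ whose map is not injective on $I_v$. So at least $|E|/(36q^2)$ edges inside $V'$ have both maps injective on these sets.

Take such an edge $vw$ and a label $i$ with $|f_v(i)|\ge\tau$. The sum of $f_v$ over the fiber of $i$ has absolute value at least $3\tau/4$. By (7), so does the sum of $f_w$ over the corresponding fiber. That fiber contains at most one element of $I_w$, and its other elements contribute at most $\tau/4$. It therefore contains a label $i'$ with $|f_w(i')|\ge\tau/2$.

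Label each $v\in V'$ independently and uniformly from $\{i:|f_v(i)|\ge\tau/2\}$, a nonempty set of size at most $4W^2/\tau^2$. The expected fraction of satisfied edges is at least $\zeta$. This contradiction proves the claim.

Every remaining vertex has $\|f_v\|_\infty<\tau$. Let $\sigma^2$ be the variance of $\langle f_v,\xi\rangle$. If $\sigma\le1/8$, Chebyshev's inequality gives $\mathbb P[\langle f_v,\xi\rangle\ge1/4]\le1/4$.

If $\sigma>1/8$, we use the Berry–Esseen theorem. For independent centered $Y_i$ with total variance $\sigma^2$, it bounds the distance between the distribution functions of $\sum_iY_i$ and $N(0,\sigma^2)$ by $\sum_i\mathbb E|Y_i|^3/\sigma^3$. Here $|Y_i|\le\tau q$, so
$$\mathbb P[\langle f_v,\xi\rangle\ge1/4]\le\frac12+\frac{\tau q}\sigma\le\frac12+\frac1{3q}.$$
Adding the two excluded sets of vertices gives the bound $1/2+1/q$. □
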